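# Noiseless Juntas Are as Hard as Low-Noise Sparse Parities: Separating Convolutional from Fully-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network (CNN) efficiently learns any function of a few consecutive input bits. A fully-connected network (FCN) ignores the order of the bits, so it faces the junta problem: learning a function of $k$ unknown bits out of $n$ from uniform, noiseless examples. Juntas are known to reduce to sparse parities with noise. We give a reduction in the opposite direction, for low noise rates. A polynomial-time learner for $(\log n)$-juntas would learn parities of every constant size in one fixed polynomial time, at inverse-logarithmic noise. If sparse parities are hard at inverse-polynomial noise, then juntas cannot be learned in time $F(k)\,\mathrm{poly}(n)$ for any function $F$. The quantitative form of that assumption gives the optimal bound $n^{\Omega(k)}$ for learners that use polynomially many examples. Under these assumptions, CNNs with constant-size kernels beat every order-oblivious method of training an FCN, and every architecture search on scrambled inputs, by an arbitrarily large polynomial.

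## 1 Introduction

Convolutional networks outperform fully-connected networks on data with local structure. Malach and Shalev-Shwartz (2021) proposed a computational explanation. They showed that a CNN efficiently learns every **$k$-pattern**, a function of $k=O(\log n)$ consecutive bits, while the initial gradient of an FCN can be as small as $n^{-\Omega(k)}$. They also argued that no architecture search can help when the order of the bits is unknown, because patterns then become juntas. This leaves a basic question:

> *Is it hard to learn a local function without knowing the order of the bits, whatever the training algorithm?*

Small gradients and statistical-query lower bounds do not answer it. Stochastic gradient descent (SGD) sees individual examples, and on suitable networks it can simulate any efficient learner (Abbe and Sandon, 2020). The hard pattern of Malach and Shalev-Shwartz is a noiseless parity, which Gaussian elimination learns in any order.

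Adding label noise defeats Gaussian elimination, and gives the well-studied problem of **sparse parity with noise**. Feldman et al. (2009) showed that this problem is at least as hard as learning juntas. That direction gives no lower bound for juntas, since the difficulty might come entirely from the noise.

Our main result shows that low noise can be removed. We convert $r$ parity examples with noise rate $\eta=O(1/r)$ into one example of a fixed junta, the majority of $r$ parities. The new input is *exactly uniform*, and its label is wrong with probability only $\eta^{\Omega(r)}$. For suitable $r$, the learner is unlikely ever to see a wrong label. This gives the following bounds, for learners with arbitrary hypotheses and for $k\le\log n$.

| Assumption on size-$\ell$ parities of $d$ bits | Consequence for noiseless $k$-juntas on uniform inputs |
|---|---|
| No time $O_\ell(d^{C})$ at noise $1/\log d$ | No time $\mathrm{poly}(n,2^k)$ |
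| No time $O_\ell(d^{C})$ at noise $d^{-\delta}$ | No time $F(k)\,\mathrm{poly}(n)$, for any $F$ |
| Time $d^{\Omega(\ell)}$ is needed at noise $d^{-\delta}$ | Time $n^{\Omega(k)}$ with $\mathrm{poly}(n)$ examples, and $n^{\Omega(\sqrt k)}$ in general |

Some assumption is necessary, since juntas can be learned in time $\mathrm{poly}(n,2^k)$ if $\mathsf{P}=\mathsf{NP}$. Our reduction does not reach constant noise, so it is a partial converse to Feldman et al. and not an equivalence.

### 1.1 Related Work

Li et al. (2021), Wang and Wu (2023) and Lahoti et al. (2024) use the symmetry of FCN training to prove sample-complexity separations from CNNs. Abbe and Boix-Adserà (2022) combine this symmetry with the hardness of learning parity with noise (LPN) to obtain a lower bound for SGD. Their target depends on all the bits and has noisy labels. Barzilai and Shamir (2026) prove unconditional bounds for SGD, under conditions on the model and its gradients. Our bounds concern noiseless local targets, and use no property of the algorithm except symmetry.

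The junta problem goes back to Blum (1994). The algorithms of Mossel et al. (2004) and Valiant (2015) take time about $n^{0.7k}$ and $n^{0.6k}$. Blum et al. (1994) prove statistical-query lower bounds. Applebaum et al. (2010) derive junta hardness from a planted-subgraph assumption together with an assumption on local generators. Vardi (2026) addresses the distribution-free question, proving hardness for decision trees and for juntas of growing, sublogarithmic size from subexponential learning with errors. Daniely and Vardi (2021) prove distribution-free hardness for DNFs, intersections of halfspaces and ReLU networks of any super-constant size. Beretta (2025) shows that learning junta *distributions* is equivalent to noisy parity. We know of no earlier reduction from noisy parity to deterministic juntas on uniform inputs.

Replacing noise by a deterministic function is the idea behind learning with rounding (Banerjee et al., 2012). There, a large modulus makes inputs near the decision boundary negligibly rare. The boundary of a $k$-junta has mass at least $2^{-k}$, so we must generate such inputs too. To do so we use the expansion argument behind expander codes (Sipser and Spielman, 1996).

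## 2 Definitions and Notations

We view bits as elements of $\mathbb F_2$, except in Section 3, where they are $\pm1$. The Hamming weight of $v$ is $|v|$, and $\log$ has base 2. For odd $r$ and $u\in\mathbb F_2^r$, we set $\mathrm{MAJ}(u)=1$ if $|u|>r/2$, and $0$ otherwise.

A **$k$-junta** is a Boolean function that depends on at most $k$ of its $n$ input bits. It is a **$k$-pattern** if these bits lie in a window of $k$ consecutive positions. All our lower bounds use one family of patterns.

**Definition 1.** Let $r$ be odd and $r(\ell+1)\le n$. Split the first $r(\ell+1)$ bits of $x$ into $r$ consecutive blocks of length $\ell+1$. Then $f_{r,\ell}(x)$ is the majority of the $r$ block parities.

**Definition 2.** A *predictor* receives $M$ examples $(x,f(x))$ with $x$ uniform, and one more uniform input. It **predicts $f$ with advantage $\gamma$** if it outputs the label of that input with probability at least $1/2+\gamma$. It is **order-oblivious** if applying the same permutation of coordinates to all $M+1$ inputs never changes the distribution of its output.

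An order-oblivious predictor has the same advantage on $f$ as on any function obtained from $f$ by permuting its variables.

An **FCN** is any model $h(x)=G(Wx;\theta)$ whose matrix $W$ is initialized with exchangeable columns, independently of $\theta$. The layers $G$ are arbitrary. Permuting the input coordinates together with the columns of $W$ preserves $Wx$ and permutes the gradient in the same way. By induction on the steps, training by SGD is therefore order-oblivious, for any step sizes, batch sizes and number of epochs. The same holds with momentum, weight decay or Adam (see Li et al., 2021).

**Definition 3.** In the problem $\mathrm{SP}(d,\ell,\eta)$, a set $S\subseteq[d]$ of size $\ell$ is hidden. The algorithm receives independent examples $(x,\ e+\sum_{j\in S}x_j)$, where $x\in\mathbb F_2^d$ is uniform and $e\sim\mathrm{Ber}(\eta)$ is independent of $x$. It must find $S$ with probability at least $2/3$.

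We say that SP is *hard at noise* $\eta(d)$ if there is no constant $C$ such that, for every fixed $\ell$, it can be solved in time $O_\ell(d^C)$. We use three assumptions, in increasing order of strength.

**Assumption 1.** SP is hard at noise $1/\lceil\log d\rceil$.

**Assumption 2.** For some $\delta\in(0,1)$, SP is hard at noise $1/\lceil d^{\delta}\rceil$.

**Assumption 3.** For some $\delta,\kappa\in(0,1)$, all large $d$ and all $1\le\ell\le3\log d$, every randomized circuit for $\mathrm{SP}(d,\ell,1/\lceil d^\delta\rceil)$ has size at least $d^{\kappa\ell}$.

The known algorithms take time $d^{\Omega(\ell)}$ at all these noise rates (Grigorescu et al., 2011; Valiant, 2015). This includes the low-noise algorithm of Chen et al. (2025), whose running time is $O(\eta d/\ell)^\ell$. Section 5.1 gives further support for Assumption 1.

## 3 CNNs Learn Patterns in Fixed Polynomial Time

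We first record the upper bound. It adapts the argument of Malach and Shalev-Shwartz (2021) to ReLU activations and single-example SGD. Consider the CNN

$$h(x)=\sum_{j=1}^{n-k+1}\big\langle u^{(j)},\ \mathrm{ReLU}\big(Wx_{j\dots j+k-1}-(k-1)\mathbf 1\big)\big\rangle .$$

We initialize $W$ uniformly in $\{\pm1\}^{q\times k}$ and set $u=0$. Both layers are trained on the hinge loss, with a fresh example at each step.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $R=\sqrt{\epsilon/(6nk)}$. Take*

$$q\ge\max\Big\{2^{k+3}\ln(100\cdot2^k),\ \frac{3\cdot4^k}{\epsilon R}\Big\},\qquad N\ge \frac{6nqR}{\epsilon},$$

*and run $N$ steps of size $\mu=R/N$ on any $k$-pattern. With probability at least $0.99$ over the initialization, a uniformly chosen iterate has expected loss at most $\epsilon$.*

The cost is $\mathrm{poly}(n,2^k,1/\epsilon)$. For fixed $k$ and $\epsilon$ it is $O(n^{2.5})$ arithmetic operations, with an exponent independent of $k$. The proof is in the appendix.

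## 4 Learning Patterns Without the Order of the Bits

We now state the main reduction. Throughout, $\beta=10^{-13}$. We have not tried to optimize constants.

**Theorem 2.** *Let $r\le\log n$ be odd and let $r(d+\ell+1)\le n$. Let $1/\eta\le n$ be an integer with $\eta\le\beta/r$. Suppose an order-oblivious algorithm predicts $f_{r,\ell}$ on $n$ bits with advantage $\gamma$, using $M$ examples and time $T$, and that*

$$(M+1)\,\eta^{\beta r}\le\gamma/2. \tag{1}$$

*Then for every $1\le\ell'\le\ell$, the problem $\mathrm{SP}(d,\ell',\eta)$ can be solved in time $\mathrm{poly}(n,M,T,1/\gamma)$. The degree of this polynomial is an absolute constant.*

We first derive the lower bounds. Together with Theorem 1, each of them separates CNNs from FCNs.

**Corollary 1.** *The following hold for order-oblivious algorithms.*

*(a) Under Assumption 1, there is an explicit sequence of $(\log n)$-patterns that cannot be predicted in polynomial time with inverse-polynomial advantage.*

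*(b) Under Assumption 2, for every $a\ge1$ there are constants $r,\ell$ such that $f_{r,\ell}$ cannot be predicted in time $O(n^a)$ with advantage $n^{-a}$.*

*(c) Under Assumption 3, let $n$ be large, $k\le\log n$ and $1\le s\le\tau$. If every $k$-pattern can be predicted with advantage $n^{-s}$ from $n^s$ examples in time $n^\tau$, then $s\tau=\Omega(k)$.*

*Proof.* (a) Let $r$ be the smallest odd integer above $\log n/\sqrt{\log\log n}$, and let $\ell+1=\lfloor(\log n)/r\rfloor$. Take $n=d^2$ and $\eta=1/\lceil\log d\rceil$. Then $r\eta\to0$, $\ell\to\infty$ and $\eta^{\beta r}=n^{-\omega(1)}$. A polynomial-time predictor for $f_{r,\ell}$ with inverse-polynomial advantage therefore satisfies (1) for large $n$. Theorem 2 then solves SP for every fixed $\ell'$ with one exponent, contradicting Assumption 1.

For the other parts, take $d=\lfloor\sqrt n\rfloor\ge n^{1/3}$ and $\eta=1/\lceil d^\delta\rceil$. Suppose $M,1/\gamma\le n^s$, and let $r$ be the smallest odd integer above $9s/(\delta\beta)$. Then $\eta^{\beta r}\le n^{-3s}$, which gives (1) for $n\ge4$. The remaining conditions of Theorem 2 hold for large $n$ whenever $r,\ell\le\log n$.

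(b) Take $s=a+1$, which fixes $r$. If a predictor existed for every $\ell$, Theorem 2 would solve SP in time $O_\ell(d^{O(a)})$ for every $\ell$. This contradicts Assumption 2.

(c) We have $r=O(s)$. If $k<2r$, then $s\tau\ge s=\Omega(k)$. Otherwise let $\ell=\lfloor k/r\rfloor-1\ge k/(3r)$, so that $f_{r,\ell}$ is a $k$-pattern. Theorem 2 solves $\mathrm{SP}(d,\ell,\eta)$ in time $d^{O(\tau)}$. Assumption 3 gives $\tau=\Omega(\ell)=\Omega(k/s)$. ∎

Here is the idea of the reduction. Take $r$ noisy examples and add a vector $c$ of our choice to their labels. The parities of the relevant bits, including the label, now form the hidden vector $c+e$. We would like to announce $\mathrm{MAJ}(c)$ as the value of $\mathrm{MAJ}(c+e)$. This fails when $c$ is nearly balanced, since a single error may change the majority. We cannot avoid such $c$, because the input must be uniform.

However, row operations on the examples let us replace $e$ by $\Phi e$, for any invertible matrix $\Phi$, without knowing $S$. We choose $\Phi$ *depending on $c$*, so that near the threshold sparse noise can only strengthen the majority. This distorts the distribution of the hidden vector. We then cancel the distortion exactly by adjusting the distribution of $c$.

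Put $t=\lfloor r/10^6\rfloor$ and $m=\lfloor r/3\rfloor$. We start with the change of basis.

**Lemma 1.** *There is an invertible $\Theta\in\mathbb F_2^{r\times r}$, with at most six ones in each column, such that $|c+\Theta e|\ge|c|$ whenever $|e|\le t$ and $c$ vanishes on the first $m$ coordinates. It can be found in expected time $2^r\mathrm{poly}(r)$.*

*Proof.* If $t=0$, take the identity. Otherwise $m\ge r/4$. Form a random $r\times r$ matrix $H$ in which each column is the sum of five independent uniform draws from the first $m$ standard basis vectors.

Fix $e$ of weight $j$, with $1\le j\le t$. Then $He$ is a sum of $5j$ draws. Call a draw a *repeat* if it equals an earlier one. If there are at most $2j$ repeats, then at least $5j-4j=j$ vectors are drawn exactly once, so $|He|\ge j$.

Given the earlier draws, each draw is a repeat with probability at most $5j/m\le20j/r$. So the probability that $|He|<|e|$ for some $e$ with $|e|\le t$ is at most

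$$\sum_{j=1}^t\Big(\frac{3r}{j}\Big)^j\,2^{5j}\Big(\frac{20j}{r}\Big)^{2j}=\sum_{j=1}^t\Big(\frac{38400\,j}{r}\Big)^j\le\sum_{j\ge1}0.04^j<\frac12 .$$

Draw matrices until exhaustive checking confirms that $|He|\ge|e|$ for all $|e|\le t$.

Next choose a diagonal matrix $\Lambda$, one entry at a time, so that every leading principal minor of $\Theta=H+\Lambda$ equals 1. This is possible because the $i$-th minor is an affine function of $\Lambda_{ii}$ whose coefficient is the previous minor. In particular, $\Theta$ is invertible.

The vectors $c$ and $He$ have disjoint supports, and $|\Lambda e|\le|e|$. Hence $|c+\Theta e|\ge|c|+|He|-|e|\ge|c|$. ∎

The next lemma makes the hidden vector exactly uniform.

**Lemma 2.** *Let $r$ be odd and $\eta\le\beta/r$. There is a distribution over pairs $(c,\Phi)$, with $c\in\mathbb F_2^r$ and $\Phi$ invertible, such that for an independent $e\sim\mathrm{Ber}(\eta)^r$:*

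1. *$c+\Phi e$ is uniform on $\mathbb F_2^r$;*
2. *$\mathrm{MAJ}(c+\Phi e)\neq\mathrm{MAJ}(c)$ with probability at most $\eta^{\beta r}$;*
3. *$\mathrm{MAJ}(c)$ is a uniform bit.*

*Proof.* **Preserving the majority.** For an integer $w$ with $r/2<w\le r$, let $c_w$ have ones in exactly its last $w$ coordinates. Let $c_{r-w}$ be its complement. Call a weight $w$ *central* if $|w-r/2|\le t$. Set $\Theta_w=\Theta$ for central $w$, and $\Theta_w=I$ otherwise. Then

$$\mathrm{MAJ}(c_w+\Theta_we)=\mathrm{MAJ}(c_w)\qquad\text{whenever }|e|\le t. \tag{2}$$

For non-central $w$, this holds because at most $t$ bits change. For central $w>r/2$ we have $r-w\ge m$, so Lemma 1 applies. The remaining case follows by complementing.

**Correcting the weights.** Let

$$P(w,v)=\Pr_e\big[\,|c_w+\Theta_we|=v\,\big],\qquad B(w)=2^{-r}\binom rw .$$

We look for a probability vector $\lambda$ with $\lambda P=B$. For a row vector $\nu$, write $\|\nu\|=\max_w|\nu(w)|/B(w)$. For every $v$,

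$$\frac{|(\nu-\nu P)(v)|}{B(v)}\le\|\nu\|\Big(1-P(v,v)+\sum_{w\ne v}\frac{B(w)}{B(v)}P(w,v)\Big). \tag{3}$$

We bound the bracket in three parts. First, $1-P(v,v)\le\Pr[e\ne0]\le r\eta$.

Second, let $Q$ be defined like $P$, but with every $\Theta_w$ equal to $I$. Independent bit flips preserve the uniform distribution, so $BQ=B$. The non-central rows of $P$ and $Q$ agree. Their contribution to the sum is therefore at most

$$\sum_{w\ne v}\frac{B(w)}{B(v)}Q(w,v)=1-Q(v,v)\le r\eta .$$

Third, let $w$ be central and $\Delta=|w-v|\ge1$. Each noise bit changes at most six coordinates, so

$$P(w,v)\le\Pr\big[|e|\ge\lceil\Delta/6\rceil\big]\le(r\eta)^{\lceil\Delta/6\rceil}.$$

We also have $B(w)/B(v)\le16^\Delta$. If $\Delta\ge r/4$, this holds because the ratio is at most $2^r$. Otherwise, all weights between $w$ and $v$ lie in $[r/5,4r/5]$, where adjacent binomial coefficients differ by a factor of at most 4. So the central rows contribute at most

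$$2\sum_{\Delta\ge1}16^\Delta(r\eta)^{\lceil\Delta/6\rceil}\le12\sum_{j\ge1}\big(16^6\,r\eta\big)^j<\frac14 .$$

By (3), $\|\nu(I-P)\|\le\|\nu\|/3$ for every $\nu$. Hence $P$ is invertible, and

$$\lambda=BP^{-1}=\sum_{j\ge0}B(I-P)^j$$

satisfies $\|\lambda-B\|\le1/2$. All entries of $\lambda$ are therefore positive. They sum to 1, since $\lambda P=B$ and $P$ is stochastic.

**The distribution.** Draw $w\sim\lambda$ and an independent uniform permutation matrix $\Pi$. Set $c=\Pi c_w$ and $\Phi=\Pi\Theta_w$.

The law of $c+\Phi e$ is permutation-invariant, and its weight has law $B$. This proves (1) of the lemma. Both $B$ and $P$ are invariant under reflecting weights by $w\mapsto r-w$. So $\lambda$ is too, which proves item 3.

By (2), the majority can change only if $|e|>t$. Since $t+1>r/10^6$ and $\eta\le10^{-13}$,

$$\Pr[|e|>t]\le\Big(\frac{3r\eta}{t+1}\Big)^{t+1}\le(3\cdot10^6\,\eta)^{t+1}\le\eta^{(t+1)/2}\le\eta^{\beta r}.$$

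This proves item 2. ∎

We can now describe the conversion. Write $r$ examples as the rows of a matrix $V$, with the labels in the last column. Draw $(c,\Phi)$ from Lemma 2. Let $X$ be the matrix $\Phi V$ with $c$ added to its last column, and output $(X,b)$ with $b=\mathrm{MAJ}(c)$. This procedure does not use $S$.

**Lemma 3.** *Let $z$ be the indicator vector of the columns in $S$ together with the last column.*

*(i) If the rows of $V$ are independent SP examples with noise $\eta$, then $X$ is uniform, and $b=\mathrm{MAJ}(Xz)$ except with probability $\eta^{\beta r}$.*

*(ii) If $V$ is uniform, then $X$ and $b$ are independent and uniform.*

*Proof.* (i) The vector $e=Vz$ is the noise vector. Given $e$, the matrix $V$ is uniform on $\{V:Vz=e\}$. Given also $(c,\Phi)$, the map $V\mapsto X$ is a bijection from this set onto $\{X:Xz=c+\Phi e\}$. So $X$ is uniform on the fiber of $X\mapsto Xz$ over $c+\Phi e$. All $2^r$ fibers have the same size, and $c+\Phi e$ is uniform, so $X$ is uniform. The claim about $b$ is item 2 of Lemma 2.

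(ii) The matrix $X$ is uniform given $(c,\Phi)$, and $b$ is uniform by item 3 of Lemma 2. ∎

*Proof of Theorem 2.* Append $\ell-\ell'$ fresh uniform bits to each example, and add their sum to its label. The hidden set now has size $\ell$, in dimension at most $d+\ell$.

We test whether $i\in[d]$ belongs to $S$ by the usual method of resampling that coordinate. Consider the following experiment.

1. Draw $r(M+1)$ examples. In each, replace bit $i$ by a fresh uniform bit, keeping the label.
2. Convert them, $r$ at a time and with independent randomness, into $M+1$ pairs $(X,b)$.
3. List the entries of each $X$ in a fixed order, and pad with uniform bits to length $n$.
4. Run the predictor on the first $M$ pairs and the last input. The experiment *succeeds* if the output equals the last label.

Suppose $i\notin S$. Then step 1 does not change the distribution of the examples. By Lemma 3(i), the inputs are independent and uniform. By (1), with probability at least $1-\gamma/2$ all $M+1$ labels equal $\mathrm{MAJ}(Xz)$. This function is $f_{r,\ell}$ with its variables permuted, and the predictor is order-oblivious. So the experiment succeeds with probability at least $1/2+\gamma/2$.

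Suppose $i\in S$. Then the discarded bit makes each label uniform and independent of the remaining bits. By Lemma 3(ii), the experiment succeeds with probability exactly $1/2$.

By Hoeffding's inequality, $O(\gamma^{-2}\log n)$ repetitions for each $i$ identify $S$ with probability at least $0.9$.

It remains to bound the cost. Finding $\Theta$ takes expected time $2^r\mathrm{poly}(r)=\mathrm{poly}(n)$. The vector $\lambda$ solves a rational linear system with $r+1$ unknowns, which can be built and solved in time $\mathrm{poly}(n)$. Sampling from $\lambda$ takes expected polynomial time. Stopping the algorithm at ten times the bound on its expected running time leaves success probability at least $0.8$. ∎

**Remark.** Under Assumption 3, the exponent $\sqrt k$ is tight for this family of patterns. The function $f_{r,\ell}$ has degree at most $r$ over $\mathbb F_2$, so Gaussian elimination learns it in time $n^{O(r)}$. Each of its blocks has correlation $\Omega(r^{-1/2})$ with the label, so it can also be learned in time $n^{O(\ell)}$. Reaching $n^{\Omega(k)}$ with unlimited examples would require a different pattern.

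## 5 Architecture Search and the Junta Problem

Suppose the input bits are scrambled by an unknown, uniformly random permutation. Take any procedure that searches for an architecture on the scrambled data and then trains it. The scrambling followed by this procedure is an order-oblivious algorithm. So Corollary 1 bounds the total cost of search and training. The same observation applies to arbitrary learning algorithms.

**Theorem 3.** *Consider learning from uniform, noiseless examples, with any efficiently evaluable hypothesis and any constant advantage over random guessing.*

*(a) Under Assumption 1, there is no polynomial-time learner for $(\log n)$-juntas, for decision trees with $n$ leaves, or for DNFs with $n$ terms.*

*(b) Under Assumption 2, $k$-juntas cannot be learned in time $F(k)\,\mathrm{poly}(n)$ for any $F$. Moreover, for every $q(n)\to\infty$, there is no polynomial-time learner for any of these classes:*

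- *$q$-juntas;*
- *decision trees with $q$ leaves;*
- *DNFs with $q$ terms;*
- *intersections of $q$ halfspaces;*
- *one-hidden-layer ReLU networks with $q$ neurons.*

*(c) Under Assumption 3, learning $k$-juntas with $k\le\log n$ requires time $n^{\Omega(\sqrt k)}$. With at most $n^s$ examples, for a constant $s\ge1$, it requires time $n^{\Omega(k/s)}$. In particular, learning the classes in (a) from polynomially many examples requires time $n^{\Omega(\log n)}$.*

*Proof.* Precede the learner by one uniformly random permutation of the coordinates. This gives an order-oblivious predictor for every $k$-pattern.

Every $k$-junta is a decision tree with at most $2^k$ leaves and a DNF with at most $2^k$ terms. Its CNF is an intersection of at most $2^k$ halfspaces. It is also a sum of at most $2^k$ ReLU neurons, one for each satisfying assignment of its relevant bits. Now apply Corollary 1. For (b), note that any fixed $k$ satisfies $2^k\le q(n)$ for large $n$. ∎

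The bound $n^{\Omega(k)}$ is optimal up to the constant in the exponent, since exhaustive search takes time $n^{O(k)}$ and uses $\mathrm{poly}(2^k,\log n)$ examples. The bound $n^{\Omega(\log n)}$ matches the running times of Ehrenfeucht and Haussler (1989) for decision trees and of Verbeurgt (1990) for DNFs.

### 5.1 Parities Without Noise

Blum (1996) asked whether *noiseless* sparse parities can be learned efficiently from few examples. With $\mathrm{polylog}(d)$ examples, the known algorithms take time $d^{\Omega(\ell)}$ (see Klivans and Servedio, 2006). Under a standard cryptographic assumption, a junta learner would give a fixed exponent here too.

The **subexponential LPN assumption** says that, for some $\alpha>0$ and all large $p$, no circuit of size $2^{p^\alpha}$ distinguishes $(A,A\rho+\xi)$ from uniform with advantage $2^{-p^\alpha}$. Here $A$ is a uniform binary matrix with $p$ columns and at most $2^{p^\alpha}$ rows, $\rho$ is uniform, and $\xi$ has independent $\mathrm{Ber}(p^{-1/2})$ entries.

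**Theorem 4.** *Assume subexponential LPN. Suppose Assumption 1 fails, as it does if $(\log n)$-juntas are learnable in polynomial time. Then there is a constant $C$ such that, for every fixed $\ell$ and large $d$, a noiseless parity of $\ell$ out of $d$ bits can be identified with probability at least $3/5$ from $O_\ell((\log d)^C)$ uniform examples in time $O_\ell(d^C)$.*

The proof, given in the appendix, expands a few clean examples into many noisy ones. It follows the method of replacing a uniform matrix by a noisy low-rank matrix (Goldwasser et al., 2010; Yu and Zhang, 2016).

## A Additional Proofs

*Proof of Theorem 1.* Write the target as $g(x_{j^*\dots j^*+k-1})$. For $v\in\{\pm1\}^k$, let $J_v$ be the set of filters initialized to $v$. By the Chernoff and union bounds, with probability at least $0.99$ we have $|J_v|\ge q2^{-k-1}$ for all $v$. At initialization, a filter in $J_v$ has pre-activation 1 on the patch $v$, and at most $-1$ on every other patch.

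We claim that every filter stays within $\ell_1$-distance $\epsilon/3$ of its initial value. As long as this holds, all activations are at most 2, so all entries of $u$ are at most $2\mu N=2R$ in absolute value. The subgradient for each filter then has $\ell_1$-norm at most $2Rnk$. Its total movement is at most $2R^2nk=\epsilon/3$, and the claim follows by induction.

Define $u^*$ by $u_i^{*(j^*)}=g(v)/|J_v|$ for $i\in J_v$, with all other entries zero. Then $\|u^*\|_2^2\le2\cdot4^k/q$. Throughout training, exactly the filters in $J_v$ are active on the patch $v$, each with output at least $1-\epsilon/3$. So the readout $u^*$ has loss at most $\epsilon/3$ on every example, at every step.

The loss at each step is convex in $u$, with subgradients of squared norm at most $4nq$. For convex losses with subgradient norms at most $L$, online gradient descent from zero has average regret at most $\|u^*\|_2^2/(2\mu N)+\mu L^2/2$ (Zinkevich, 2003). The average loss is therefore at most

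$$\frac\epsilon3+\frac{4^k}{qR}+\frac{2nqR}{N}\le\epsilon .$$

Each example is independent of the current iterate, so taking expectations proves the theorem. ∎

*Proof of Theorem 4.* Let $\eta=1/\lceil\log d\rceil$ and $p=\lceil(\log d)^{\max\{3,\,2/\alpha\}}\rceil$. Draw $p+\ell$ noiseless examples. Let $a_1,\dots,a_d\in\mathbb F_2^{p+\ell}$ be the columns of their input matrix. The label vector is $y=\sum_{j\in S}a_j$.

To generate a new example, draw a uniform $\rho\in\mathbb F_2^{p+\ell}$ and independent bits $\xi_j\sim\mathrm{Ber}(\eta/\ell)$. Output the bits $x_j=\langle\rho,a_j\rangle+\xi_j$ with the label $\langle\rho,y\rangle$. We show that polynomially many such examples are indistinguishable from SP examples, even given $S$.

With probability $1-o(1)$, the vectors $a_j$ with $j\in S$ are linearly independent. Condition on these vectors, and change basis so that they are the first $\ell$ standard basis vectors. Apply the dual change of basis to $\rho$. The vector $\rho$ and the other columns remain independent and uniform.

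Split $\rho=(\rho',\rho'')$ and $a_j=(a_j',a_j'')$ after coordinate $\ell$. Then $x_S=\rho'+\xi_S$ is uniform and independent of $\xi_S$, and the label equals $\sum_{j\in S}x_j+\sum_{j\in S}\xi_j$. For $j\notin S$,

$$x_j=\langle\rho',a_j'\rangle+\big(\langle\rho'',a_j''\rangle+\xi_j\big).$$

The terms in parentheses form an LPN vector whose matrix has rows $a_j''$. For large $d$, its noise rate $\eta/\ell$ exceeds $p^{-1/2}$, so it is obtained from the assumed LPN distribution by adding noise.

Replace this vector by a uniform one, for one generated example at a time. In each step, all other examples can be simulated from the matrix. Since $2^{p^\alpha}\ge d^{\log d}$, the polynomially many replacements change the success probability of any $\mathrm{poly}(d)$-time algorithm by $o(1)$.

After the replacements, the examples are independent SP examples with hidden set $S$. Their noise rate is $\frac12\big(1-(1-2\eta/\ell)^\ell\big)\le\eta$, and further independent label flips raise it to exactly $\eta$. Since Assumption 1 fails, there is an SP solver whose exponent does not depend on $\ell$. Run on the generated examples with these flips, it finds $S$ with probability at least $2/3-o(1)$. ∎
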